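# Beating 1/e without Giving It Up: Value-Oblivious Secretaries with Ranking Advice

Claude

*Autonomous unpublished manuscript*

In the value-oblivious secretary problem, $N$ candidates arrive in random order and can only be compared with one another. We ask whether untrusted advice about the candidates can raise the classical success probability $1/e$ without lowering it on any instance. An adversary fixes both the true ranking and the advice before the order is drawn. Given a predicted ranking, our randomized algorithm always selects the best candidate with probability at least $1/e$. When the prediction is even roughly right near the top, it exceeds $1/e$ by a constant that is very small but independent of $N$. We also determine how much advice this takes. With a predicted ordered list of the $d$ best candidates, and robustness $1/e-\varepsilon$, the optimal consistency is $1/e+2^{\pm O(d)}(\varepsilon+1/N)^{2^{-d}}$. A list of length $\Theta(\log\log N)$ is necessary and sufficient for a constant gain at robustness $1/e$. The bounds for lists also hold when values are observed and the list includes predicted values.

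## 1 INTRODUCTION

An algorithm with predictions is judged by its *consistency*, the guarantee under correct predictions, and its *robustness*, the guarantee under arbitrary ones. Consistency is usually bought with robustness. A decision maker who insists on the optimal worst-case guarantee therefore faces a basic question: are predictions of any use at all?

For the secretary problem, that guarantee is $1/e$ [10]. Trusted advice can beat it [8], while the known trade-offs for a predicted maximum [1, 2] or a predicted gap [4] give up part of it. With a predicted value for every candidate, a line of work [2, 6, 7, 9, 12] has settled the opposite end of the trade-off. The best robustness of a perfectly consistent algorithm is about $0.306$, and two predictions already attain it [6]. We know of no earlier algorithm in these random-order models that is $1/e$-robust and has consistency bounded away from $1/e$.

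NourMohammadi, Cao, Sun, and Tan [14, 15] proposed advice that contains no values and predicts the position of the best candidate. Balkanski et al. [2] found the optimal trade-off in that model, where consistency approaches $2/e$ at robustness $1/e-o(1)$. There, a wrong position is fixed independently of the arrival order, so it almost never points at a strong candidate. However, the natural way to predict a position in a random order is to name a candidate and look up the schedule. A mistaken predictor of this kind may well point at the runner-up.

We keep the value-oblivious setting, let the advice point at several candidates, and let the adversary choose who they are. Our results are as follows.

- **Predictions help at no cost in robustness.** A single comparison-based algorithm is $1/e$-robust for every $N$. It gains a constant whenever the $k$-th best candidate has predicted rank at most $K^{\beta^k}$ for all $k$, with $K$ and $\beta<6/5$ fixed (Theorems 2.1 and 2.4). This doubly exponential tolerance has the right form, since no algorithm can do the same for $\beta>2$ (Corollary 3.2).
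- **Each additional name takes a square root.** For a list of fixed length $d$, the largest gain at robustness $1/e-\varepsilon$ is of order $(\varepsilon+1/N)^{2^{-d}}$ (Theorems 2.4 and 3.1). At robustness $1/e$, a list of $4\log_2\log_2N$ names gives a constant gain. For fixed $\alpha>0$, a list of $(1-\alpha)\log_2\log_2N$ names does not.
- **Values do not change this law.** The same bounds hold for predicted identities and values of the $d$ best candidates (Corollary 3.3). Thus, although two predictions are as good as all of them at perfect consistency [6], no fixed number gives a constant gain at robustness $1/e$.

Our constants are tiny, and we do not determine the largest possible gain.

## 2 ALGORITHMIC APPROACH

An adversary fixes a strict ranking of $N$ labeled candidates, together with the advice. The candidates then arrive in uniformly random order. The algorithm knows $N$ and the advice, and it observes the label and relative rank of each arrival. It may accept one candidate, on arrival, and it *succeeds* if that candidate is the best. A *record* is a candidate better than all earlier ones. As in [14], WNA($s$) rejects the first $s$ candidates and accepts the next record.

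A *$d$-list* is a sequence of $d$ distinct labels. It is correct if it names the $d$ best candidates in order. For $1\le d\le N$ and $0\le\varepsilon\le 1/e$, let $1/e+\Gamma(N,d,\varepsilon)$ be the optimal consistency of a $(1/e-\varepsilon)$-robust algorithm with a $d$-list.

Our algorithm only needs to recognize candidates when they arrive. Our impossibility results hold even if the position of every label is announced in advance. In that case, a correct $1$-list supplies the position of the best candidate, as in [14].

### 2.1 Randomized Algorithm

Our algorithm, **P-WNA**, takes its advice as weights $q(y)\ge0$ on the candidates, with $\sum_y q(y)\le1$. Rankings and lists are converted to weights in Section 2.3.

**Core Idea.** Rescale time to $[0,1]$. The classical rule accepts records from time $1/e$ onward. Suppose that a record $x$ arrives near this time, and consider another candidate $y$. We place a *bet* on $y$: we postpone the threshold if $y$ is missing from an initial sample, and advance it if $y$ is present.

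The two shifts are chosen to cancel in expectation when $y$ is worse than $x$. When $y$ is better than $x$, it cannot be in the sample, so only the postponement occurs. In that case, rejecting $x$ is the right decision. Hence a bet never loses to first order, whatever the true ranking.

A bet does have a cost quadratic in its stake. We pay for the bet on one candidate with the first-order winnings of a bet on the next candidate down. Each stake can then be about the square root of the previous one, so a negligible initial budget grows to a constant in doubly logarithmically many steps. The mechanism is reminiscent of Stein's improvement of a minimax estimator [16], in which a linear gain also outweighs a quadratic cost.

**P-WNA.** Fix an initial budget $\eta\in(0,1]$. Let $\Phi(\emptyset)=0$ and $h(\emptyset)=\sqrt\eta$. For a set $R$ of candidates with best element $y$, define
$$
\Phi(R)=\tfrac12\Phi(R\setminus y)+q(y)\,h(R\setminus y),\qquad h(R)=\sqrt{\eta+\Phi(R)}. \tag{1}
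$$
These quantities can be computed from comparisons within $R$. Since the weights sum to at most one, induction gives $\Phi\le2$ and $h\le2$.

Let $\delta=10^{-6}$. For a set $S$ and a candidate $x$ better than all of $S$, define
$$
\Delta(x,S)=\delta\Big[\sum_{y\ne x}q(y)\big(1-3\cdot\mathbf 1\{y\in S\}\big)\,h\big((S\setminus y)\cup x\big)+\tfrac13\Phi(S)\Big]. \tag{2}
$$
The sum contains the bets. The last term protects instances in which many unexpected candidates outrank the predicted ones. Note that $|\Delta|\le5\delta$.

---
**Algorithm 1** Perturbed Wait-and-Accept (P-WNA)

1. **Input:** Weights $q$; budget $\eta$.
2. If $N\le3$, run the optimal classical rule. If $N\ge4$, run that rule with probability $1/2$, and otherwise run steps 3–5.
3. Draw $N$ independent uniform times in $[0,1]$ and assign them to the arrivals in increasing order.
4. Reject the set $S$ of candidates arriving before time $1/3$.
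5. Accept the first later record $x$ whose time is at least $1/e+\Delta(x,S)$.
---

**THEOREM 2.1.** *Let $q_k$ be the weight of the $k$-th best candidate, and let $w_k=\frac16(\frac56)^{k-2}$. For every $N$, all weights, and every true ranking, P-WNA with $\eta=1/N$ succeeds with probability at least*
$$
\frac1e+10^{-10}\,q_1\prod_{k=2}^N\max\{q_k,1/N\}^{w_k}.
$$

Since $\sum_{k\ge2}w_k=1$, the gain is essentially the weight of the best candidate times a geometric mean of the weights of the runners-up.

### 2.2 Analysis

Name the candidates $1,\dots,N$ by true rank. Their times $t_1,\dots,t_N$ are independent and uniform, so each candidate belongs to $S$ independently with probability $1/3$. Put
$$
S_j=S\cap\{j+1,\dots,N\},\qquad \Delta_j=\Delta(j,S_j),\qquad T_j=1/e+\Delta_j>0.35 .
$$
The variable $\Delta_j$ is independent of $t_1,\dots,t_j$. If $j$ is a record after time $1/3$, then $S=S_j$. Thus steps 3–5 accept the first record $j$ with $t_j\ge T_j$. Let $P$ be their success probability.

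The first lemma is an instance of the standard performance-difference argument for comparing policies (see [11]).

**LEMMA 2.2.** *Let $a_1=-1$ and $a_j=(1-1/e)^{j-1}/(j-1)$ for $j\ge2$. Then*
$$
P\ \ge\ \frac1e+\sum_{j}a_j\,\mathbb E\Delta_j-225\sum_j(2/3)^j\,\mathbb E\Delta_j^2 .
$$

**PROOF.** Write $e_j=(2/3)^j\,\mathbb E\Delta_j^2$ and $\lambda=0.65/(2/3)=39/40$. We will use $\sum_{k\ge2}\lambda^{k-2}=40$ and its consequence $(k-1)\lambda^{k-2}\le40$.

Let rule $j$ use the thresholds $T_k$ for $k\ge j$ and the threshold $1/e$ for $k<j$. Rule $1$ is ours. Rule $N+1$ is the continuous-time $1/e$ rule, which succeeds with probability at least $1/e$ for every $N$ [5]. We compare rules $j$ and $j+1$.

Records arrive in decreasing order of index. Call $k$ *eligible* if it is a record and $t_k\ge T_k$. Let $W_j$ be the event that $j$ is a record and $t_j$ lies between $1/e$ and $T_j$. The two rules differ only if $W_j$ occurs and no $k>j$ is eligible.

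Let $Y_1=-1$. For $j\ge2$, let $Y_j$ indicate that the threshold $1/e$, applied to candidates $1,\dots,j-1$, selects candidate $1$. When the rules differ, the success indicator of rule $j$ minus that of rule $j+1$ equals $\operatorname{sgn}(\Delta_j)Y_j$. The difference of their success probabilities is therefore at least
$$
\mathbb E\big[\operatorname{sgn}(\Delta_j)Y_j\mathbf 1_{W_j}\big]-\sum_{k>j}\Pr[W_j,\ k\text{ eligible}]. \tag{3}
$$

The first term equals $\mathbb E\int_{1/e}^{T_j}f_j(t)\,dt$, where
$$
f_j(t)=\mathbb E\big[Y_j\mathbf 1\{t_i>t\text{ for all }i<j\}\big].
$$
We have $f_1\equiv a_1$. For $j\ge2$, if $1,\dots,j-1$ all arrive after $1/e$, then $Y_j=1$ exactly when candidate $1$ comes first among them. Hence $f_j(1/e)=a_j$. On $[0.35,1]$, the function $f_j$ is Lipschitz with constant $(j-1)0.65^{j-2}\le90(2/3)^j$. So the first term of (3) is at least $a_j\mathbb E\Delta_j-45e_j$.

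Next, suppose that $W_j$ occurs and $k>j$ is eligible. Then $t_1,\dots,t_k$ all exceed $0.35$, and $T_k\le t_k\le\max\{T_j,1/e\}$. Condition on the event $E_k=\{t_1,\dots,t_k\ge1/3\}$ and on $S$. This fixes $\Delta_j$ and $\Delta_k$, and leaves $t_1,\dots,t_k$ independent and uniform on $[1/3,1]$. The time $t_j$ must fall in an interval of length $|\Delta_j|$, and $t_k$ in one of length at most $|\Delta_j|+|\Delta_k|$. Each of the other $k-2$ times exceeds $0.35$ with probability $\lambda$. Since $E_k\subseteq E_j$,
$$
\Pr[W_j,\ k\text{ eligible}]\le\tfrac94\lambda^{k-2}\,\mathbb E\big[\mathbf 1_{E_k}|\Delta_j|(|\Delta_j|+|\Delta_k|)\big]\le\tfrac94\lambda^{k-2}\big(\tfrac32e_j+\tfrac12e_k\big).
$$
The sum over all $j<k$ is at most $\frac94(60+20)\sum_je_j=180\sum_je_j$. Summing (3) over $j$ proves the lemma. ∎

The next lemma shows that the first-order gain covers the quadratic cost on every instance, apart from a multiple of the initial budget.

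**LEMMA 2.3.** *For $N\ge4$ and $\eta\in(0,1]$, P-WNA succeeds with probability at least*
$$
\frac1e+\frac1{20N}+10^{-9}\big(q_1\,\mathbb Eh(S_1)-2\eta\big).
$$

**PROOF.** Let $\theta=5/6$, and define
$$
G_k=q_k\,\mathbb Eh(S_k),\qquad F_k=\mathbb E\Phi(S_k),\qquad \Lambda=\sum_{k=1}^N\theta^kG_k .
$$
Conditioning on whether $k\in S$ and using (1) gives $F_{k-1}=\theta F_k+G_k/3$. Since $F_N=0$,
$$
F_j=\tfrac13\sum_{k>j}\theta^{k-j-1}G_k. \tag{4}
$$

*First-order gain.* In $\Delta_j$, the bet on any $y>j$ has mean zero, because $\mathbf 1\{y\in S\}$ has mean $1/3$ and is independent of $S_j\setminus y$. Thus
$$
\mathbb E\Delta_j=\delta\Big[\mathbb Eh(S_j\cup j)\sum_{y<j}q_y+\tfrac13F_j\Big].
$$
The first summand is nonnegative, and it vanishes for $j=1$, the only index with $a_j<0$. By (1), $h(S_{k+1}\cup\{k+1\})\ge h(S_k)/\sqrt2$. So for $j=k+1$ this summand is at least $G_k/\sqrt2$.

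Keep this bound for $k\le3$, substitute (4), and put $z=(1-1/e)/\theta=0.7585\ldots$ This gives
$$
\frac1\delta\sum_ja_j\mathbb E\Delta_j\ \ge\ \sum_{k=1}^3\frac{a_{k+1}}{\sqrt2}G_k+\frac19\sum_{k=2}^N\theta^{k-2}\Big(-1+\sum_{n=1}^{k-2}\frac{z^n}n\Big)G_k .
$$
The total coefficients of $G_1,G_2,G_3$ exceed $0.44$, $0.03$, and $0.03$, respectively. Since $z+z^2/2>1.046$, the coefficient of $G_k$ for $k\ge4$ exceeds $0.046\,\theta^{k-2}/9>\theta^k/150$. Hence
$$
\sum_ja_j\mathbb E\Delta_j\ge\delta\Lambda/150. \tag{5}
$$

*Quadratic cost.* Let $V_j=\mathbb E[h(S_j\cup j)^2]=\eta+F_j/2+G_j$. By Cauchy–Schwarz, the second moment of the sum of bets in $\Delta_j$ is at most
$$
\sum_{y\ne j}q_y\,\mathbb E\Big[\big(1-3\cdot\mathbf 1\{y\in S_j\}\big)^2\,h\big((S_j\setminus y)\cup j\big)^2\Big].
$$
For $y<j$, the expectation equals $V_j$. For $y>j$, it equals $2\,\mathbb E[h(S_j\cup j)^2\mid y\notin S]\le3V_j$. Also, $\Phi\le2$ gives $\mathbb E[(\Phi(S_j)/3)^2]\le\frac29F_j\le\frac49V_j$. Therefore
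$$
\mathbb E\Delta_j^2\le2(3+\tfrac49)\delta^2V_j\le7\delta^2V_j .
$$
By (4) and $\sum_{j\ge1}(4/5)^j=4$,
$$
\sum_j(2/3)^jV_j\le2\eta+\sum_k\Big((2/3)^k+\tfrac23\theta^{k-1}\Big)G_k\le2(\eta+\Lambda).
$$
Combining this with (5), Lemma 2.2, and $\Lambda\ge\frac56G_1$, we obtain
$$
P-\frac1e\ \ge\ \frac{\delta\Lambda}{150}-3150\,\delta^2(\eta+\Lambda)\ \ge\ 2\cdot10^{-9}(G_1-2\eta).
$$

*The classical branch.* It remains to show that the optimal classical rule succeeds with probability at least $1/e+1/(10N)$. For $N=4$, its success probability is $11/24$. For $N\ge5$, let $s$ be the integer nearest to $N/e$ and let $u=s/N$. By the trapezoid rule and $\ln(1/u)\ge2-eu$, WNA($s$) succeeds with probability
$$
u\sum_{i=s}^{N-1}\frac1i\ \ge\ u\ln\frac1u+\frac{1-u}{2N}\ \ge\ \frac1e-\frac e{4N^2}+\frac{1-u}{2N}\ \ge\ \frac1e+\frac1{10N}.
$$
Averaging the two branches proves the lemma. ∎

**PROOF OF THEOREM 2.1.** For $N\le3$, the success probability is at least $1/2$, so assume $N\ge4$. Put $\tilde q=\max\{q,\eta\}$ and $\tilde h=\min\{h,1\}$. If $y$ is the best element of $R$, then (1) gives $\tilde h(R)^2\ge\tilde q(y)\tilde h(R\setminus y)$. Listing $S_1$ as $y_1,\dots,y_m$ from best to worst and iterating,
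$$
\ln h(S_1)\ge\sum_{i=1}^m2^{-i}\ln\tilde q(y_i)+2^{-m}\ln\sqrt\eta .
$$
The expected coefficient of $\ln\tilde q_k$ is $\frac13\cdot\frac12\cdot\theta^{k-2}=w_k$, and $\mathbb E2^{-m}=\theta^{N-1}$. Since $\theta^{N-1}\ln N\le1$, Jensen's inequality gives
$$
\mathbb Eh(S_1)\ge e^{-1/2}\prod_{k=2}^N\tilde q_k^{\,w_k}.
$$
Now apply Lemma 2.3, in which the term $1/(20N)$ absorbs $2\cdot10^{-9}\eta$. ∎

### 2.3 Rankings and Lists

Given a predicted ranking or list, assign weight $1/(2i^2)$ to the candidate predicted to be $i$-th. Unlisted candidates receive weight zero.

**THEOREM 2.4.** *There is an absolute constant $c>0$ such that the following hold.*

*(a) With a predicted ranking and $\eta=1/N$, P-WNA is $1/e$-robust. If the $k$-th best candidate has predicted rank $\pi_k$, it succeeds with probability at least*
$$
\frac1e+c\Big(\pi_1\prod_{k=2}^N\pi_k^{w_k}\Big)^{-2}.
$$
*In particular, if $\pi_k\le K^{\beta^k}$ for all $k$, where $1\le\beta<6/5$, the gain is at least a positive constant depending only on $K$ and $\beta$.*

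*(b) $\Gamma(N,d,0)\ge c\,N^{-(5/6)^{d-1}}$. This is at least $c/3$ when $d\ge4\log_2\log_2N$.*

*(c) $\Gamma(N,d,\varepsilon)\ge c\,3^{-d}(\varepsilon+1/N)^{2^{-d}}$.*

**PROOF.** Part (a) follows from Theorem 2.1 and the convergence of $\sum_kw_k\beta^k$. Part (b) follows from the same theorem, since $\prod_{k\ge2}(2k^2)^{-w_k}>0$ and $\sum_{k>d}w_k=(5/6)^{d-1}$.

For (c), we may assume $N\ge4$. Suppose the list is correct. With probability $3^{1-d}$, the sample contains candidates $2,\dots,d$. On this event, apply $h(R)^2\ge q(y)h(R\setminus y)$ to these $d-1$ candidates and then use $h\ge\sqrt\eta$. This gives
$$
q_1\mathbb Eh(S_1)\ge b\,\eta^{2^{-d}},\qquad\text{where } b=3^{-d}\prod_{k\ge2}(2k^2)^{-2^{1-k}}=\Theta(3^{-d}).
$$
Choose $\eta=(b^2/32)(\varepsilon+1/N)$. By Lemma 2.3, P-WNA is $(1/e-\varepsilon)$-robust. Since $\sqrt\eta\le b/4$, we have $2\eta\le\frac b2\eta^{2^{-d}}$. The gain under a correct list is therefore at least $10^{-9}\frac b2\eta^{2^{-d}}$. Finally, $(b^2/32)^{2^{-d}}$ is bounded below by a positive absolute constant. ∎

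## 3 IMPOSSIBILITY RESULTS

We now show that no algorithm can extract more than one square root from each name.

### 3.1 Value-Oblivious Algorithms

**Core Idea.** To gain on a correct list, an algorithm must sometimes depart from the classical rule. We measure how often it does so after seeing a given part $A$ of the list at the top. We then place a widely spread random number of unlisted candidates above $A$. This makes the departures costly on average, and their cost can only be recovered on histories in which a proper subset of $A$ has been seen. The result is a recursion over subsets of the list.

Averaging against a nearly flat prior is in the spirit of Blyth's method [3]. Instances with candidates raised above the predicted ones also underlie the bounds for perfect consistency in [2, 6].

**Hard instances.** Identify the listed candidates with $[d]$, and let $M=N-d$. A hard instance with block $A\subseteq[d]$ consists of the following, from best to worst:

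1. some unlisted candidates, tagged *high* (none if $A=\emptyset$);
2. the members of $A$ in list order, tagged *exact*;
3. the remaining unlisted candidates, tagged *low*;
4. the members of $[d]\setminus A$ in list order, tagged *low*.

Let $I(A)$ be the random hard instance with block $A$, no high candidates, and a uniformly random ranking of the unlisted candidates. The list is correct on $I([d])$. A *tagged algorithm* knows the position of every label in advance, and observes the relative rank and tag of each arrival.

**THEOREM 3.1.** *There is an absolute constant $C$ such that the following holds for every $\varepsilon\ge0$. If a tagged algorithm succeeds with probability at least $1/e-\varepsilon$ on every hard instance, then its success probability on $I([d])$ is at most $1/e+C4^d(\varepsilon+1/N)^{2^{-d}}$. In particular,*
$$
\Gamma(N,d,\varepsilon)\le C\,4^d(\varepsilon+1/N)^{2^{-d}}.
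$$

**PROOF.** All implied constants below are absolute. Put $\xi=\varepsilon+d/N$. Since $d^{2^{-d}}\le2$, it suffices to bound the gain by $O(4^d\xi^{2^{-d}})$. This is trivial unless $\xi$ is below a small absolute constant, which we assume. We may also assume that the algorithm accepts only records.

*Step 1: Deviations.* Let $s^*=\lfloor N/e\rfloor$. The baseline WNA($s^*$) succeeds with probability $1/e+O(1/N)$ on every instance. Let $D_s$ indicate that the algorithm reaches step $s$, sees a record, and deviates from the baseline. That is, it accepts if $s\le s^*$ and rejects if $s>s^*$.

Let $b_s$ indicate that arrival $s$ is the best candidate. Let $u_s$ indicate that exactly one record follows step $\max\{s,s^*\}$. Define $Z_s=b_s-u_s$ for $s\le s^*$, and $Z_s=u_s-b_s$ for $s>s^*$. Consider the rules that follow the algorithm for $s$ steps and the baseline afterwards. Telescoping over them gives
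$$
\Pr[\text{algorithm succeeds}]-\Pr[\text{baseline succeeds}]=\sum_s\mathbb E[D_sZ_s]. \tag{6}
$$

Put $\varphi_s=|s/N-1/e|$. For $A\subseteq[d]$, define
$$
X_A(s)=\Pr_{I(A)}\big[D_s=1\text{ and all of }A\text{ has arrived by step }s\big],
$$
$$
x_A=\sum_sX_A(s),\qquad Q_A=\sum_s\varphi_sX_A(s).
$$
Step $s$ is a record with probability $1/s$, so $X_A(s)\le1/s$. At most one deviation occurs by step $s^*$, so $x_A\le3$. For $0<w\le0.1$, splitting the sum according to whether $\varphi_s\le w$ gives $x_A\le8w+4/N+Q_A/w$. Optimizing over $w$ if $Q_A\le0.01$, and using $x_A\le3$ otherwise, we get
$$
x_A^2=O(Q_A+N^{-2}). \tag{7}
$$

*Step 2: A nearly uninformative instance.* Fix $A\neq\emptyset$, and let $r=\lceil N\sqrt\xi\rceil$. Give independent uniform scores to the $M$ unlisted candidates and to $r$ phantoms that never arrive. Let $J(A)$ be the hard instance with block $A$ in which the unlisted candidates are ranked by score, and are high exactly when they beat every phantom.

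Let $U_s$ be the event that no high candidate arrives in the first $s$ steps. Then
$$
p:=\Pr[U_N]=\frac r{r+M}=\Theta(\sqrt\xi),
$$
and conditionally on $U_N$, the instance is distributed as $I(A)$.

Let $m$ and $m'$ be the numbers of unlisted arrivals by steps $s$ and $\max\{s,s^*\}$, respectively. Let $\mathcal F_s$ be generated by the algorithm's random seed, the full arrival order of the labels, and the relative order of the scores of the phantoms and the first $m$ unlisted arrivals. The variable $D_s$ is $\mathcal F_s$-measurable.

Call a record at step $s$ *regular* if $U_s$ fails or all of $A$ has arrived. After a regular record, no listed candidate is a record. A later unlisted candidate is a record exactly when it beats all phantoms and all earlier unlisted candidates. Given $\mathcal F_s$, these events are independent, with probability $1/(r+i)$ for the $i$-th unlisted arrival. Hence, at a regular record,
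$$
\mathbb E[b_s\mid\mathcal F_s]=\frac{r+m}{r+M},\qquad
\mathbb E[u_s\mid\mathcal F_s]=\frac{r+m'}{r+M}\sum_{i=m'+1}^M\frac1{r+i-1}. \tag{8}
$$
Let $t=s/N$ and $t'=\max\{t,1/e\}$. Up to errors $O((r+d)/N)=O(\sqrt\xi)$, these two quantities equal $t$ and $t'\ln(1/t')$. Since $t\ln(et)\ge t-1/e$, there is $\gamma=\Theta(\sqrt\xi)$ such that, at every regular record,
$$
\mathbb E[Z_s\mid\mathcal F_s]\le\gamma-\varphi_s\le(\gamma-\varphi_s/2)_+-\varphi_s/2. \tag{9}
$$
The positive parts contribute at most $\sum_s\frac1s(\gamma-\varphi_s/2)_+=O(\xi)$ to (6).

*Step 3: Comparison with smaller blocks.* Let $\mathcal G_s$ be defined like $\mathcal F_s$, but without the phantoms. Then
$$
\Pr[U_s\mid\mathcal G_s]=\frac r{r+m}\ge p,\qquad\Pr[U_N\mid\mathcal G_s]=p.
$$
Couple all the instances $I(B)$ with $J(A)$ by using the same seed, arrival order, and scores. The first $s$ steps of the run on $I(B)$ are $\mathcal G_s$-measurable. If $U_s$ holds and $B$ is the part of $A$ that has arrived, then the histories on $J(A)$ and $I(B)$ coincide through step $s$, including the tags.

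Taking $B=A$ shows that a deviation at a regular record occurs at step $s$ with probability at least $pX_A(s)$. By (9), regular records contribute at most $O(\xi)-pQ_A/2$ to (6).

At any other record, $U_s$ holds and the arrived part $B$ is a proper subset of $A$. There are two cases.

- If $s\le s^*$, then $Z_s\le b_s\le\mathbf 1_{U_N}$, because the current candidate is not high. The contribution of $(s,B)$ is at most $pX_B(s)$.
- If $s>s^*$, then $Z_s\le1$. Also $m\ge N/4$, so $r/(r+m)\le4p$. The contribution of $(s,B)$ is at most $4pX_B(s)$.

Let $1/e+g_A$ be the success probability on $I(A)$. By the hypothesis of the theorem, the left side of (6) on $J(A)$ is at least $pg_A-O(\xi)$. Collecting the bounds and dividing by $p$ yields
$$
g_A+\tfrac12Q_A\le O(\sqrt\xi)+4\sum_{B\subsetneq A}x_B\qquad(A\ne\emptyset). \tag{10}
$$

*Step 4: The recursion.* On $I(\emptyset)$, the best candidate is unlisted, and no listed candidate is a record after step $s^*$. So (8) holds with $r=0$ at every record, and (9) follows. Equation (6) then gives $Q_\emptyset=O(\xi)$, and (7) gives $x_\emptyset=O(\sqrt\xi)$.

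For $A\ne\emptyset$, combine (7), (10), and $g_A\ge-\varepsilon$ to obtain
$$
x_A^2=O\Big(\sqrt\xi+\sum_{B\subsetneq A}x_B\Big).
$$
Induction on $|A|$ now gives $x_A\le C'2^d\xi^{2^{-|A|-1}}$ for a sufficiently large absolute constant $C'$. Every proper subset of $[d]$ has at most $d-1$ elements. Substituting into (10) with $A=[d]$ therefore gives $g_{[d]}=O(4^d\xi^{2^{-d}})$. ∎

**COROLLARY 3.2.** *As $N\to\infty$, the following hold.*

*(a) For fixed $\alpha>0$, if $d\le(1-\alpha)\log_2\log_2N$, then $\Gamma(N,d,0)\to0$.*

*(b) For fixed $\beta>2$, no $1/e$-robust algorithm with a predicted ranking gains a positive constant on all instances with $\pi_k\le2^{\beta^k}$ for every $k$.*

**PROOF.** In (a), Theorem 3.1 bounds the gain by $C(\log_2N)^2\,2^{-(\log_2N)^\alpha}$.

For (b), take $d=\lceil\log_\beta\log_2N\rceil$. Extend a $d$-list to a ranking by appending the other labels in a fixed order. If the list is correct, then $\pi_k=k\le2^{\beta^k}$ for $k\le d$, and $\pi_k\le N\le2^{\beta^k}$ for $k>d$. An algorithm as in (b) would therefore contradict (a). ∎

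### 3.2 Algorithms That Observe Values

In the model of Chen and Tang [6], the algorithm observes values, and each listed candidate comes with a predicted value. We take true values to be distinct and positive, and likewise predicted values. The advice is correct if the list is correct and its $d$ predicted values are exact.

**COROLLARY 3.3.** *The bounds on $\Gamma$ in Theorems 2.4 and 3.1 also hold in this model. Performance may be measured either by the success probability or by the ratio of the expected accepted value to the maximum value.*

**PROOF.** P-WNA can ignore the values, and its ratio is at least its success probability. For the upper bound, we use the Ramsey argument of Moran, Snir, and Manber [13]. Related reductions appear in [2, 6].

Fix $\zeta\in(0,1)$, put $L=1/\zeta$, and let $n$ be large. Predict the value $L^{n+d+1-j}$ for listed candidate $j$. Given a hard instance with block $A$ and a set of $M$ integers from $[n]$, assign the integers to the unlisted candidates in increasing order of quality. An unlisted candidate with integer $i$ has value $L^i$ if it is low and $L^{n+d+i}$ if it is high. Listed candidate $j$ has its predicted value if $j\in A$, and value $L^{-j}$ otherwise. These values realize the ranking of the hard instance, and the two performance measures differ by at most $\zeta$ on them.

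The conditional probability of accepting at a given step depends only on the tagged history and on the set of integers seen so far. Color each subset of $[n]$ of size at most $M$ by these probabilities, over all tagged histories with that many unlisted arrivals, rounded down to multiples of $\zeta$. The number of colors depends only on $N$ and $\zeta$. For large $n$, Ramsey's theorem gives an $M$-element set whose subsets of equal size have equal colors.

On the instances built from this set, the algorithm can be coupled to agree with a single tagged algorithm, except with probability at most $N\zeta$. Apply Theorem 3.1 with $\varepsilon+(N+1)\zeta$, and let $\zeta\to0$. ∎

Two quantitative questions remain open. The first is the optimal consistency at robustness $1/e$ with a full predicted ranking, which Theorem 2.4 shows to be bounded away from $1/e$. The second is the leading constant in the required list length, which our bounds place between $1$ and $4$ in units of $\log_2\log_2N$.
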